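\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\vc}{vc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem*{hypothesis}{Hypothesis H}

\begin{document}

\title{On inverse linear feasibility\\ with a fixed number of parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inverse linear feasibility asks whether the parameters of an LP can be set so that some optimal solution (optimistic scenario) or every optimal solution (pessimistic scenario) lies in a target polyhedron. We characterize the tractable classes of forward problems when the number of parameters is fixed. We consider all classes of LPs with bounded feasible regions that contain the unit interval and are closed under direct sums and simple changes of the objective.

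For such a class, let $\sigma(L)$ be the largest number of critical regions of a member of encoding length at most $L$. Both scenarios can be decided in time polynomial in $L$ and $\sigma(L^{O(1)})$. Our main result is a converse. Under a nonuniform, almost-everywhere form of the exponential time hypothesis, every algorithm for the optimistic scenario with running time $T$ satisfies $\sigma(L)\le(L\,T(L^{O(1)}))^{O(1)}$. Under this hypothesis, the optimistic problem is therefore tractable exactly if $\sigma$ is polynomially bounded.

For unit-capacity flows, for assignments, and for classes with a stronger closure property, the converse holds in both scenarios with a single target variable. This ties the complexity of partial inverse assignment to the shadows of the Birkhoff polytope. For unit-capacity flows, we also prove unconditional bounds on extended formulations and on the VC dimension.
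\end{abstract}

\section{Introduction}\label{sec:intro}

In inverse optimization, one adjusts the data of a forward problem until its optimal solutions have a prescribed property. Buchheim and Duer~\cite{BD} study a general feasibility version of this task. The objective function and the right-hand side of a linear program depend affinely on a parameter $x\in\R^k$, and the optimal solutions are to be steered into a target set. They show that the problem is NP-complete as soon as the target fixes one variable.

Their reductions use one parameter for each variable of a Boolean formula. In applications, $k$ is often very small. A regulator may control only an emission price or a toll per kilometer, and an analyst may wish to estimate only a few weights that explain an observed decision. The forward problem, in turn, is usually large and structured: a routing, flow, or assignment problem, for example.

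In this situation there is an obvious method. One lists the critical regions, that is, the parts of the parameter space on which the optimal solution keeps its support, and tests the target on each of them. This takes long if there are many regions. But the inverse problem asks for a single bit of information, and one may hope to obtain it without the list. We ask for which forward problems this hope is justified.

\paragraph{Related literature.}
Ahuja and Orlin~\cite{AO} showed that inverse problems with a complete target solution and adjustable costs inherit tractability from the forward problem. This fails for partial targets~\cite{BD}. Bounding $k$ does not help in general, since Sugishita and Carvalho~\cite{SC} proved that bilevel linear programming is NP-hard with one upper-level variable. Earlier, Disser and Skutella~\cite{DS} proved that it is NP-hard to decide whether the successive shortest path algorithm, which traces a parametric flow, ever uses a given arc. Both proofs design a particular LP whose regions run through the candidate solutions of a hard problem.

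Listing critical regions is a classical task~\cite{GN,ES}, and their number has been studied extensively; see Michini and Wang~\cite{MW} for an overview. It can be exponential for one parameter~\cite{Murty,Carstensen}. For shortest paths in acyclic digraphs on $n$ vertices, its maximum is $n^{\Theta(\log n)}$~\cite{Gusfield,Carstensen,MS}, also in the planar case~\cite{GR}. Chillara, Gajjar, and Raja extended the upper bound to every fixed $k$; see~\cite[Section~2]{MW}. For assignments, the question amounts to counting the vertices of two-dimensional images, or \emph{shadows}, of the Birkhoff polytope. Hrube\v{s} and Yehudayoff~\cite{HY} record the bounds $2^{\Omega(\log^2n)}$ and $2^{O(n)}$ and pose the gap as an open problem. On their own, lower bounds of this kind only constrain algorithms that visit all regions.

\paragraph{Our contribution.}
We show that many regions always cause hardness, no matter how they arise. Fix $k$ and a class of LPs with bounded feasible regions that is closed in the sense of Definition~\ref{def:closed}. Let $\sigma(L)$ be the largest number of critical regions at encoding length $L$. We give an algorithm for both scenarios that runs in time $(L\,\sigma(L^{O(1)}))^{O(1)}$. Conversely, any algorithm for the optimistic scenario yields circuits of comparable size for 3-SAT on about $\frac12\log_2\sigma(L)$ variables. Under Hypothesis~H below, a nonuniform form of the exponential time hypothesis, enumeration is thus optimal for \emph{every} closed class, up to polynomial changes of the running time and the input length. The LPs may be degenerate, and the objective function and the right-hand side may both depend on $x$.

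For classes that also allow gluing along a variable (Definition~\ref{def:strong}), the lower bound holds in both scenarios and for targets of the form $\{y\mid y_i=0\}$. The same is true for unit-capacity flows, also in planar graphs, and for assignments. Under Hypothesis~H, one-parameter partial inverse assignment therefore has a quasi-polynomial algorithm exactly if the shadows of Birkhoff polytopes have quasi-polynomially many vertices in their encoding length. We do not determine which alternative holds.

The proofs treat the forward LP as a black box. We read the support of its optimal solution as a bit string and hash this string onto the assignments of a formula. The hashing step is the one in the set lower bound protocol of Goldwasser and Sipser~\cite{GS}. The main work lies in reading the support with the limited means of a convex target or of a single target variable. Nonuniform hypotheses have been used in a similar spirit to prove hardness for all graph families of large treewidth~\cite{CSH}.

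\paragraph{Outline.}
Section~\ref{sec:prel} contains the definitions and two basic lemmas, and Section~\ref{sec:enum} the algorithm. We prove the lower bound for polyhedral targets in Section~\ref{sec:poly} and for one target variable in Section~\ref{sec:one}. Section~\ref{sec:uncond} derives bounds that need no hypothesis, and Section~\ref{sec:concl} gives a summary.

\section{Preliminaries}\label{sec:prel}

The number $k\ge1$ of parameters is fixed throughout, and constants may depend on it. A \emph{parametric LP} $\Pi=(A,B,b,C,c)$ has rational data, with $A\in\mathbb{Q}^{m\times n}$, and stands for the programs
\[
 \min\,\{(Cx+c)^\top y\mid Ay=Bx+b,\ y\ge0\},\qquad x\in\R^k .
\]
We always assume that the feasible regions are bounded, that is, $Ay=0$ and $y\ge0$ imply $y=0$. Let $\Opt(x)$ be the set of optimal solutions. It is nonempty exactly on the polyhedron $D$ of parameters for which the LP is feasible. Following~\cite{BD}, we consider the problem below, in which $X$ and $Y$ are given by rational inequalities.

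\medskip
\noindent\underline{\textsc{Inverse Linear Feasibility Problem} (InvLFP)}\\[0.7ex]
\begin{tabular}{@{}ll}
Given: & $\Pi$ and polyhedra $X\subseteq\R^k$, $Y\subseteq\R^n$.\\
Optimistic question: & Is $\Opt(x)\cap Y\ne\emptyset$ for some $x\in X$?\\
Pessimistic question: & Is $\emptyset\ne\Opt(x)\subseteq Y$ for some $x\in X$?
\end{tabular}
\medskip

\noindent We write InvLFP$(\cC)$ if $\Pi$ is promised to belong to a class $\cC$.

\paragraph{Classes of forward problems.}
We count critical regions through their supports.

\begin{definition}\label{def:critical}
A set $U\subseteq[n]$ is a \emph{critical support} of $\Pi$ if, for all $x$ in some nonempty relatively open subset of $\aff D$, the LP has a unique optimal solution and this solution has support $U$. For a class $\cC$, let $\sigma(L)=\sigma_\cC(L)$ be the largest number of critical supports of a member of encoding length at most $L$, or $1$ if there are none.
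\end{definition}

The \emph{direct sum} of two parametric LPs has the disjoint union of their variables and constraints and the sum of their objective functions. Both parts use the same parameter $x$.

\begin{definition}\label{def:closed}
A class $\cC$ is \emph{closed} if it has the following properties.
\begin{itemize}
\item[(C1)] With $(A,B,b,C,c)$, it contains $(A,B,b,C,c')$ and $(A,B,b,0,c')$ for every rational vector $c'$.
\item[(C2)] It contains the direct sum of any two of its members.
\item[(C3)] It contains the LP $\min\,\{0\mid y_1+y_2=1,\ y\ge0\}$.
\end{itemize}
\end{definition}

For example, one may prescribe a family of constraint matrices that contains $(1\ 1)$ and is closed under block-diagonal composition. One may also prescribe a family of polytopes that contains a segment and is closed under products. The restrictions $B=0$ and $C=0$ are each compatible with closedness.

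\paragraph{Notation.}
We write $A_{[U]}$ for the columns of $A$ indexed by $U$, and $\chi_U$ for the incidence vector of $U$. For $Z\subseteq[n]$, put
\[
 F_Z(x)\coloneqq\{y\ge0\mid Ay=Bx+b,\ y_Z=0\}.
\]
Given an input of length at most $L\ge2$, we call a number, vector, or inequality \emph{short} if its encoding length is bounded by a fixed polynomial in $L$. We use two standard facts~\cite[Chapter~10]{Schrijver}. A feasible system of short weak and strict inequalities in polynomially many variables has a short solution. The vertices and facets of a coordinate projection of a polyhedron defined by such weak inequalities are short. Neither fact depends on the number of inequalities.

\paragraph{Margins and hashing.}
Each critical support is attained with a margin that is not too small.

\begin{lemma}\label{lem:margin}
There are short numbers $\varepsilon\in(0,1]$ and $M$, computable from $L$ in polynomial time, with the following property. For every critical support $U$ there is a parameter $x_U\in[-M,M]^k$ with an optimal solution $y^U$ of support $U$ such that $y^U_i\ge\varepsilon$ for $i\in U$ and
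\begin{equation}\label{eq:margin}
 (Cx_U+c)^\top(y-y^U)\ge\varepsilon\,\|y-y^U\|_\infty
\end{equation}
for all $y$ that are feasible at $x_U$.
\end{lemma}

\begin{proof}
By strict complementarity, the system in $x,y,\mu,r$ given by
\[
 y\in F_{[n]\setminus U}(x),\quad y_U>0,\quad r=Cx+c-A^\top\mu,\quad r_U=0,\quad r_{[n]\setminus U}>0
\]
is feasible. Let $(x_U,y^U,\mu,r)$ be a short solution. The left-hand side of~\eqref{eq:margin} equals $\sum_{i\notin U}r_iy_i$. A unique optimal solution is a vertex, so the columns of $A_{[U]}$ are linearly independent. Hence $A(y-y^U)=0$ gives $\|y-y^U\|_\infty\le\Delta\sum_{i\notin U}y_i$ with a short $\Delta$. All size bounds depend only on $L$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:hash}
Let $V\subseteq\{0,1\}^n$ with $|V|\ge2\cdot4^s$. A uniformly random affine map $H\colon\mathbb F_2^n\to\mathbb F_2^s$ satisfies $H(V)=\{0,1\}^s$ with probability at least $1/2$.
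\end{lemma}

\begin{proof}
The values of $H$ are uniform and pairwise independent. The number of preimages in $V$ of a given string thus has mean $|V|/2^s$ and variance at most $|V|/2^s$. By Chebyshev's inequality, it is zero with probability at most $2^s/|V|$. Now take the union bound over all $2^s$ strings.
\end{proof}

In an arbitrary class, members with many regions may be hard to construct, and they may occur only for rare values of $L$. We therefore use the exponential time hypothesis~\cite{IP} in a form that concerns circuits and all large input lengths. This form is stronger than the usual one.

\begin{hypothesis}
There is $\delta>0$ such that, for all sufficiently large $s$, every Boolean circuit deciding 3-SAT on $s$ variables has size at least $2^{\delta s}$.
\end{hypothesis}

Here a formula is encoded by the incidence vector of its clauses, so it has size $O(s^3)$. All running time bounds are assumed to be nondecreasing.

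\section{Enumeration of critical regions}\label{sec:enum}

The algorithm follows the usual pattern of multiparametric programming. Some care is needed because $\sigma$ counts neither bases nor lower-dimensional regions, whereas the target may be attainable only at a degenerate parameter.

\begin{lemma}\label{lem:enum}
Let $\cC$ satisfy (C1), let $\Pi\in\cC$, and let $Q\subseteq\R^k$ be a box with short bounds whose interior meets $D$. In time $(L\,\sigma(L^{O(1)}))^{O(1)}$, one can compute polytopes with short inequalities whose union is $D\cap Q$. For each such polytope $R$, one also obtains
\begin{itemize}
\item[(i)] an affine map that gives an optimal solution for every $x\in R$;
\item[(ii)] for each relatively open face $E$ of $R$, a set $Z$ with $\Opt(x)=F_Z(x)$ for all $x\in E$.
\end{itemize}
\end{lemma}

\begin{proof}
We compute $\aff D$ by linear programming and work in this space. Let $d$ be its dimension. For $d=0$ it suffices to solve one LP, so let $d\ge1$. On $\aff D$ we may delete redundant equations and assume that $A$ has full row rank. Let $y^*(x)$ be the lexicographically smallest element of $\Opt(x)$.

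For each basis, the entries of the basic solution and the reduced costs are short affine functions of $x$. Call $x$ \emph{generic} if each of these functions is nonzero at $x$ or vanishes identically. Let $\cU$ be the set of supports of $y^*(x)$, where $x\in D$ is generic and interior to $Q$.

\emph{Step 1: the size of $\cU$.} Fix such an $x$ and put $c_\eta=c+(\eta,\dots,\eta^n)^\top$. The nonbasic reduced costs for $Cx+c_\eta$ are nonzero polynomials in $\eta$. So there is a basis with basic solution $y^*(x)$ for which they are positive for all small $\eta>0$. Only the constant terms of these polynomials depend on $x$. The basis therefore keeps this property, and its solution keeps its support, at every point where the above affine functions have the same signs as at $x$. One such point $x'$ is short. Hence a short $\eta$, depending only on $L$, makes the reduced costs positive at $x'$ and near $x'$. Every member of $\cU$ is thus a critical support of $(A,B,b,C,c_\eta)$, and $|\cU|\le\sigma(L^{O(1)})$ by (C1).

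\emph{Step 2: the polytopes.} For $U\in\cU$, let $R_U$ be the set of all $x\in Q$ for which there are $y\in F_{[n]\setminus U}(x)$ and $\mu$ with
\begin{equation}\label{eq:dual}
 A^\top\mu\le Cx+c,\qquad (A^\top\mu)_U=(Cx+c)_U .
\end{equation}
This is a polytope of dimension $d$, since the support of $y^*$ is constant near generic points. The vector $y$ is optimal by complementary slackness. It is an affine function $y^U(x)$ of $x$, because $A_{[U]}$ has independent columns. This gives~(i). Generic points are dense, so the polytopes $R_U$ cover $D\cap Q$.

For $x\in R_U$, let $Z(x)$ be the set of indices at which some solution of~\eqref{eq:dual} satisfies the inequality strictly. By averaging, one solution is strict on all of $Z(x)$. It is dual optimal, so $\Opt(x)=F_{Z(x)}(x)$. If $x$ and $x'$ lie in the same relatively open face, then $x$ is a convex combination of $x'$ and a further point of this face, with positive weights. This implies $Z(x')\subseteq Z(x)$. By symmetry the two sets agree, which gives~(ii).

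\emph{Step 3: the number of facets.} We claim that $y^*(x)$ has support $U$ for all $x$ in the interior of $R_U$. This holds at some interior point $x^\circ$. The entries $y^U_i(x)$, $i\in U$, are nonnegative on $R_U$ and positive at $x^\circ$, hence positive in the whole interior. If $y^U(x)\ne y^*(x)$, then $w=y^*(x)-y^U(x)$ is lexicographically negative. It satisfies $Aw=0$, vanishes on $Z(x)=Z(x^\circ)$, and is nonnegative outside $U$. A small step along $w$ would then improve $y^*(x^\circ)$, a contradiction. In particular, the polytopes $R_U$ have disjoint interiors.

At most $2k+n$ facets of $R_U$ lie on the boundary of $Q$ or in a hyperplane $y_i^U(x)=0$ with $i\in U$. At a relative interior point of any other facet, $y^U$ remains feasible in a neighborhood. Such a facet is therefore covered by the other polytopes, and one of them meets it in dimension $d-1$. Each $R_{U'}$ with $U'\ne U$ does so for at most one facet, since a hyperplane separates it from $R_U$. Thus $R_U$ has at most $2k+n+|\cU|$ facets. As $d\le k$, its number of faces is polynomial in this quantity.

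\emph{Step 4: the computation.} We can optimize over $R_U$ by linear programming and obtain a vertex by lexicographic tie-breaking. To compute $R_U$, start with $d+1$ affinely independent vertices. Maximize the outer normal of each facet of their convex hull, add any vertex found outside the hull, and repeat. The number of rounds is at most the number of vertices. For each face, the set $Z$ is then found by solving $n$ LPs at a relative interior point.

To find the sets $U$, keep a list of the polytopes computed so far and form the arrangement of their facet hyperplanes and those of $Q$. For each open cell in $Q$ outside the listed polytopes, test by linear programming whether it meets $D$. If it does, compute a short interior point of the intersection and shift it by $(\eta,\dots,\eta^d)$. For a sufficiently small short $\eta$, the new point stays in the intersection and is generic, since all relevant hyperplanes are short. The support of $y^*$ at this point is a new member of $\cU$. If no such cell remains, the list covers $D\cap Q$. There are at most $|\cU|$ additions, and arrangements in fixed dimension can be constructed in polynomial time.
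\end{proof}

\begin{theorem}[Upper bound, both scenarios]\label{thm:upper}
If $\cC$ satisfies (C1), then \textnormal{InvLFP}$(\cC)$ can be decided in time $(L\,\sigma(L^{O(1)}))^{O(1)}$ in both scenarios.
\end{theorem}

\begin{proof}
We may assume $D\ne\emptyset$. The proof of membership in NP in~\cite[Section~5]{BD} shows that every yes-instance has a short witness $x$, in either scenario. Apply Lemma~\ref{lem:enum} to a box that is large enough to contain such a witness and whose interior meets $D$. We treat each pair $(E,Z)$ from~(ii) separately. In the optimistic scenario, it suffices to test the linear system $x\in E\cap X$, $y\in F_Z(x)\cap Y$.

In the pessimistic scenario, write $Y=\{y\mid a_j^\top y\le t_j\ \forall j\}$. We need $x\in E\cap X$ with
\[
 g_j(x)\coloneqq\max\,\{a_j^\top y\mid y\in F_Z(x)\}\le t_j\qquad\text{for all }j.
\]
The dual polyhedron of this maximization problem does not depend on $x$, so there is always a short dual optimum. Hence there is a short penalty $K$ such that the LP $(A,B,b,0,K\chi_Z-a_j)$ has optimal value $-g_j(x)$ whenever $F_Z(x)\ne\emptyset$. These LPs belong to $\cC$. Apply Lemma~\ref{lem:enum} to each of them and subdivide $E$ by all resulting facet hyperplanes. On each cell, all $g_j$ are known affine functions by~(i), and we again test one linear system.
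\end{proof}

\section{Polyhedral target set}\label{sec:poly}

For the converse, we want the target to evaluate a Boolean circuit on the support of an optimal solution $y$. One half of this is easy: under the constraint $u_i\le Ky_i$, a variable $u_i$ can be positive only if $y_i>0$. The other half requires that $u_i<1$ force $y_i=0$, which is not a convex condition.

We obtain it in two steps. Copies of the LP force $y$ to be a vertex. At a vertex, $y_i=0$ can then be certified by expressing the right-hand side through the \emph{other} columns of the support. This certificate is a monotone span program, and linear programs are known to simulate such programs~\cite{OP}.

\begin{lemma}\label{lem:circuit}
Let $\cC$ be closed. Given $\Pi\in\cC$ with $D\ne\emptyset$ and a Boolean circuit $\Gamma$ with $n$ inputs, one can construct in polynomial time an instance of \textnormal{InvLFP}$(\cC)$ with $X=\R^k$ whose optimistic answer is
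\begin{itemize}
\item[(i)] no, if $\Gamma$ is unsatisfiable;
\item[(ii)] yes, if $\Gamma(\chi_U)=1$ for some critical support $U$ of $\Pi$.
\end{itemize}
\end{lemma}

\begin{proof}
Compute an affine basis $x_0,\dots,x_d$ of $\aff D$, and let $W$ be the matrix with columns $Bx_j+b$. If $U$ is a critical support, then $Bx+b$ lies in the span of $A_{[U]}$ for all $x$ in a relatively open subset of $\aff D$, and hence for all $x\in\aff D$. Thus $W=AP^U$ for a unique matrix $P^U$ whose rows outside $U$ vanish. Let $\Delta\ge1$ be a short bound on the absolute values of the entries of all $P^U$. Take $\varepsilon$ from Lemma~\ref{lem:margin} and put $K=\Delta/\varepsilon$.

The new forward problem is the direct sum of $n+1$ copies of $\Pi$, with constant costs $c,\,c+\varepsilon e_1,\dots,c+\varepsilon e_n$, and of polynomially many copies of the LP in (C3). After affine rescaling, the latter supply auxiliary variables that may take any value in a given bounded interval in an optimal solution. We use variables $u\in[0,1]^n$, matrices $P^1,\dots,P^n\in[-K,K]^{n\times(d+1)}$, and one variable in $[0,1]$ for each gate of $\Gamma$.

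The target requires that all copies of $\Pi$ have the same solution $y$ and that, for all $i,l\in[n]$ and all columns $j$,
\begin{equation}\label{eq:read}
 u_i\le Ky_i,\qquad AP^i=(1-u_i)W,\qquad P^i_{ij}=0,\qquad |P^i_{lj}|\le Ky_l .
\end{equation}
It also requires that $\Gamma$ output $1$ on input $u$. For this, a negation $g=\neg g_1$ is written as $g=1-g_1$, and a conjunction $g=g_1\wedge g_2$ as $g_1+g_2-1\le g\le\min\{g_1,g_2\}$. On binary inputs, these constraints force all gates to take their correct values.

To show~(i), suppose that an optimal solution for some $x$ lies in the target. If $y+w$ and $y-w$ are both feasible, then $w$ is orthogonal to all $n+1$ objective vectors, so $w=0$. Hence $y$ is a vertex, and the columns indexed by its support $U$ are independent. If $u_i<1$, then~\eqref{eq:read} places all columns of $W$, and therefore $Bx+b$, in the span of $A_{[U\setminus\{i\}]}$. By independence, $y_i=0$. So $u_i=1$ for $i\in U$. For $i\notin U$, the first constraint gives $u_i=0$. Thus $u$ is binary and satisfies $\Gamma$.

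For~(ii), take $x=x_U$ and $y=y^U$ from Lemma~\ref{lem:margin}. By~\eqref{eq:margin}, this solution is optimal in all copies. Put $u=\chi_U$, and let $P^i=0$ for $i\in U$ and $P^i=P^U$ otherwise. Since $Ky_l\ge\Delta$ for $l\in U$, the constraints~\eqref{eq:read} hold. The gate values of $\Gamma$ on $\chi_U$ complete the solution.
\end{proof}

For $\sigma(L)\ge8$, put $s(L)\coloneqq\lfloor\log_4(\sigma(L)/2)\rfloor$, so that $\sigma(L)<8\cdot4^{s(L)}$.

\begin{theorem}[Lower bound, optimistic scenario]\label{thm:lower}
Let $\cC$ be closed, and suppose that the optimistic version of \textnormal{InvLFP}$(\cC)$ can be decided in time $T$. Then, for every $L$ with $\sigma(L)\ge8$, 3-SAT on $s(L)$ variables has circuits of size $(L\,T(L^{O(1)}))^{O(1)}$. In particular, Hypothesis~H implies
\begin{equation}\label{eq:lower}
 \sigma(L)\le\bigl(L\,T(L^{O(1)})\bigr)^{O(1)} .
\end{equation}
\end{theorem}

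\begin{proof}
Fix $\Pi\in\cC$ of length at most $L$ with $\sigma(L)$ critical supports, and let $s=s(L)\le n$. By Lemma~\ref{lem:hash}, some affine map $H$ sends their incidence vectors onto $\{0,1\}^s$. Given a formula $\varphi$ on $s$ variables, apply Lemma~\ref{lem:circuit} to $\Gamma=\varphi\circ H$. If $\varphi$ is unsatisfiable, so is $\Gamma$. Otherwise $\Gamma(\chi_U)=1$ for some critical support $U$. The resulting instance is thus equivalent to $\varphi$, and it has length $L^{O(1)}$.

We hardwire $\Pi$ and $H$ and convert the reduction and the assumed algorithm into a circuit. This proves the first claim. Under Hypothesis~H, either $s$ is bounded by a constant or the circuit has size at least $2^{\delta s}$. Both cases give~\eqref{eq:lower}.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together yield the classification.

\begin{corollary}\label{cor:class}
Assume Hypothesis~H, and let $\cC$ be closed. The optimistic version of \textnormal{InvLFP}$(\cC)$ can be decided in polynomial time if and only if $\sigma$ is polynomially bounded. The same equivalence holds for bounds of the form $2^{(\log L)^{O(1)}}$ and for bounds of the form $2^{L^{o(1)}}$.
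\end{corollary}

Intermediate growth does occur. A direct sum of shortest path problems in acyclic digraphs is equivalent to a single such problem, by series composition. With parametrized costs, these problems therefore generate a closed class with $\sigma(L)=L^{\Theta(\log L)}$, by the bounds quoted in Section~\ref{sec:intro}.

\begin{remark}[Weaker assumptions]
If $\sigma(L)\ge2^{L^\alpha}$ for some $\alpha>0$ and all large $L$, the first claim of Theorem~\ref{thm:lower} already excludes polynomial time unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. If members with that many critical supports can be constructed in time polynomial in $L$, a random choice of $H$ gives NP-hardness under randomized reductions.
\end{remark}

\begin{remark}[Boundedness]
Critical supports do not control the complexity of unbounded LPs. Given $\Pi$ with $B=0$, minimize $(Cx+c)^\top y-x_{k+1}t$ over the cone $\{(y,t)\ge0\mid Ay=tb\}$. Only the origin can be a unique optimum. Yet the optimistic problem with target $Y\times\{1\}$ and unrestricted $x_{k+1}$ is equivalent to the one for $\Pi$ and $Y$.
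\end{remark}

\section{One target variable}\label{sec:one}

The previous reduction needs a complicated target. It also needs optimism, because its auxiliary variables have no cost. We now remove both requirements by letting the forward problem evaluate the formula.

\emph{Gluing} two parametric LPs means forming their direct sum and adding one equation $y_i=y'_j$ between a variable of each. A \emph{node LP} has at most four variables with bounds $0\le w_j\le\bar w_j$, constant costs, and one equation $\sum_j\pm w_j=\gamma$. The upper bounds are written with slack variables. A node LP is \emph{binary} if all $\bar w_j$ equal $1$ and $\gamma$ is an integer.

\begin{definition}\label{def:strong}
A closed class is \emph{strongly closed} if it is closed under gluing and one of the following holds.
\begin{itemize}
\item General case: it contains all node LPs.
\item Binary case: it contains all binary node LPs, and all its members have $B=0$ and only binary vertices.
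\end{itemize}
\end{definition}

For instance, the LPs with a totally unimodular matrix form a strongly closed class. In what follows, a \emph{formula} is a binary tree with literals at the leaves and with conjunctions and disjunctions at the inner nodes. We evaluate it with a continuous variant of comparator gates~\cite{MaS}.

\begin{lemma}\label{lem:formula}
Let $\Pi$ with $D\ne\emptyset$ and a formula $\Phi$ on $n$ variables be given. Take $\varepsilon$, $M$, and the points $x_U$ from Lemma~\ref{lem:margin}. Put $\theta=\varepsilon/2$ and $X=[-M,M]^k$, and let $\xi(v)\in\{0,1\}^n$ indicate the entries of $v$ that exceed $\theta$. By gluing copies of $\Pi$ and node LPs, one can construct in polynomial time an LP $\Pi_\Phi$ with an output variable in $[0,\theta]$. For $x\in X$, it is feasible exactly if $x\in D$, and the following holds.
\begin{itemize}
\item[(i)] If the output is positive in some optimal solution at $x\in X$, then $\Phi(\xi(v))=1$ for every optimal vertex $v$ of $\Pi$ at $x$.
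\item[(ii)] If $\Phi(\chi_U)=1$ for a critical support $U$, then the output equals $\theta$ in every optimal solution at $x_U$.
\end{itemize}
In the binary case, where $B=0$ and all vertices of $\Pi$ are binary, the same holds with $\theta=1$, $X=\R^k$, $\xi(v)=v$, and binary node LPs.
\end{lemma}

\begin{proof}
Give the root depth $1$, and let $h$ be the largest depth of a gate, or $0$ if there is no gate. Put $\beta=\varepsilon/4$ and $\omega=\beta/(h+1)$. Let $M'$ be a short upper bound on the entries of all feasible solutions of $\Pi$ for $x\in X$. Each node of the tree gets a \emph{signal} $w\in[0,\theta]$. The output is the signal of the root.

Each leaf has its own copy of $\Pi$. If its literal concerns variable $i$, we glue the following node LP to $y_i$, with $p\in[0,\theta]$ and $y_i,r\in[0,M']$ in the general case.
\begin{center}
\begin{tabular}{lllll}
\toprule
 & \multicolumn{2}{l}{General case} & \multicolumn{2}{l}{Binary case}\\
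Literal & Equation & Cost & Equation & Cost\\ \midrule
positive & $y_i=p+w+r$ & $\beta w+2\beta r$ & $y_i=w$ & $\beta w$\\
negative & $y_i+w-r=\theta$ & $\beta w$ & $y_i+w=1$ & $\beta w$\\
\bottomrule
\end{tabular}
\end{center}
A gate of depth $j$ is the node LP $w_1+w_2=w+z$ with all variables in $[0,\theta]$, where $w_1$ and $w_2$ are glued to the signals of its children. Its cost is $j\omega z$ for a disjunction and $-j\omega z$ for a conjunction. For $x\in X$, any feasible solutions of the copies extend to a feasible solution of $\Pi_\Phi$.

All exchange arguments below use one observation. Suppose that a signal of depth $j$ is changed by $\tau$ within $[0,\theta]$. The equation of its parent can be restored by changing the parent's $w$ and $z$ in the same direction, by $\tau$ in total. We pass the change of $w$ upwards in the same way. Altogether, the variables $z$ change by at most $|\tau|$. So this repair costs at most $(j-1)\omega|\tau|$, which is less than $\beta|\tau|$.

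\emph{Gates.} Consider an optimal solution. If a conjunction of depth $j$ had $w>0$ and $z<\theta$, shifting a small amount from $w$ to $z$ would gain $j\omega$ per unit, which exceeds the repair cost. So $w>0$ implies $z=\theta$, and then both inputs are positive. If both inputs equal $\theta$, feasibility gives $w=\theta$. At a disjunction, $w>0$ requires a positive input. If one input equals $\theta$ and $w<\theta$, then $z>0$, and shifting from $z$ to $w$ would be an improvement.

By induction, the output is positive only if the leaves with positive signal suffice to make $\Phi$ true. It equals $\theta$ if the leaves with signal $\theta$ suffice.

\emph{Proof of (i).} We show that every leaf with $w>0$ carries a literal that is true under $\xi(v)$. Let $y$ be the solution of its copy. In the general case, a positive leaf has $p=\theta$, since otherwise we could shift from $w$ to $p$. Thus $y_i>\theta$. A negative leaf has $r=0$, since otherwise we could decrease both $w$ and $r$. Thus $y_i<\theta$. In the binary case, we have $y_i>0$ and $y_i<1$, respectively.

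Suppose that the literal is false under $\xi(v)$. Then $v_i<y_i$ at a positive leaf and $v_i>y_i$ at a negative leaf. Move $y$ slightly towards $v$. As $v$ is optimal for $\Pi$, the cost of the copy does not increase. The leaf equation is restored by decreasing $w$, which gains $\beta$ per unit. This exceeds the repair cost and contradicts optimality.

\emph{Proof of (ii).} Let $x=x_U$. A feasible change of $y_i$ by $\tau$ can be compensated by changing the other variables of the leaf by $|\tau|$ in total. Including the repair, this costs at most $2\beta|\tau|$. Since $2\beta<\varepsilon$, inequality~\eqref{eq:margin} shows that every copy has the solution $y^U$.

It remains to check that each literal that is true under $\chi_U$ has signal $\theta$. This is immediate in the binary case and for negative leaves, where $y_i=0$. At a positive leaf in the general case, we have $y_i\ge2\theta$. So $w<\theta$ would imply $r>0$, and shifting from $r$ to $w$ would gain $\beta$ per unit, again more than the repair cost.
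\end{proof}

Near the boundary of a critical region, the copies may choose different solutions. This does no harm, because the cost $\beta w$ ensures that a leaf can only err by reporting a true literal as false.

\begin{theorem}[One target variable, both scenarios]\label{thm:one}
Let $\cC$ be strongly closed. The conclusions of Theorem~\ref{thm:lower} hold for every algorithm that decides either the optimistic or the pessimistic version of \textnormal{InvLFP}$(\cC)$ for targets of the form $Y=\{y\mid y_i=0\}$.
\end{theorem}

\begin{proof}
Choose $\Pi$ and $H$ as in the proof of Theorem~\ref{thm:lower}. Each coordinate of $H$, as well as its negation, is a parity function and has a formula of size $O(n^2)$. Hence $\Phi=\varphi\circ H$ has a formula of size $L^{O(1)}$. Apply Lemma~\ref{lem:formula}, and let the target require that the slack variable of the output be zero. If $\varphi$ is satisfiable, then~(ii) gives a pessimistic yes-instance. If the instance is an optimistic yes-instance, then $\varphi$ is satisfiable by~(i). So both answers agree with the satisfiability of $\varphi$, and we conclude as before.
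\end{proof}

The construction also stays within the classical network problems. A \emph{unit flow LP} is a minimum cost flow problem on a loopless digraph, with fixed integer supplies, capacities $1$, and costs $Cx+c$. An \emph{assignment LP} is the perfect matching LP of a bipartite graph with costs $Cx+c$. Let $\cG$ be a class of digraphs defined by excluding some family of $3$-connected graphs as minors of the underlying graph. Examples are all digraphs and planar digraphs.

\begin{theorem}[Flows and assignments]\label{thm:net}
Let $\cC$ be the class of unit flow LPs on digraphs in $\cG$, or the class of assignment LPs. Theorem~\ref{thm:upper} applies to $\cC$. The conclusions of Theorem~\ref{thm:lower} hold in each scenario, even if the target only requires that one given arc or edge be unused.
\end{theorem}

\begin{proof}
Both classes satisfy (C1). For the lower bound for flows, we use the binary case of Lemma~\ref{lem:formula}. A slack variable is the negation of its arc variable, so we may assume that all literals refer to arcs. A binary node LP is a unit flow LP on two vertices. By gluing a node LP $w+w'=1$ to the output, we make the target variable an arc as well.

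It remains to realize gluing. To equate the flows on arcs $(u,v)$ and $(u',v')$ of two disjoint feasible networks, replace them by $(u,v')$ and $(u',v)$, keeping their costs. Summing the conservation constraints of one network shows that the two arcs carry the same flow. The new network therefore has exactly the feasible solutions of the glued LP. Its underlying graph is a subgraph of a clique sum, along the edge $uv$, of the first graph and a subdivision of the second. Each $3$-connected minor of it is thus a minor of one of the two graphs, and we stay in $\cG$.

For assignments, we use a standard transformation of a feasible unit flow LP. For each arc $e$, create two nodes $e^+$ and $e^-$, joined by an \emph{idle} edge of cost $0$. Create one further node for each unit of supply or demand. At each vertex $u$, join the supply nodes of $u$ and all $e^+$ with $e$ entering $u$ to the demand nodes of $u$ and all $f^-$ with $f$ leaving $u$. Such an edge has the cost of $f$ if it ends in $f^-$, and cost $0$ otherwise. This graph is bipartite. In a perfect matching, the arcs whose idle edges are unused form a feasible flow of the same cost, and every integral flow arises in this way.

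We let the target require that the idle edge of the output arc be unused. As both polytopes are integral, this preserves the answer in both scenarios. Finally, every assignment LP is a unit flow LP, so the reduction can start from an assignment LP with $\sigma(L)$ critical supports.
\end{proof}

Let $\sigma_{\mathrm B}(L)$ be the largest number of vertices of the image of a Birkhoff polytope under a rational linear map to $\R^2$ of encoding length at most $L$.

\begin{corollary}\label{cor:birkhoff}
Assume Hypothesis~H. Consider, in either scenario, the inverse feasibility problem for assignment LPs with one parameter and one target edge. It has a quasi-polynomial algorithm if and only if $\sigma_{\mathrm B}(L)\le2^{(\log L)^{O(1)}}$. It has no algorithm with running time $L^{o(\log L)}$.
\end{corollary}

\begin{proof}
Distinct critical supports give distinct vertices of the image under the map $y\mapsto(C^\top y,c^\top y)$. Missing edges can be inserted with a large short cost, without affecting the optima at the points $x_U$. Conversely, at least half of the vertices of a shadow lie on its lower boundary, after a reflection if necessary. They give distinct critical supports once $c$ is perturbed as in Step~1 of Lemma~\ref{lem:enum}. So $\sigma$ and $\sigma_{\mathrm B}$ bound each other up to a factor of $2$ and a polynomial change of $L$. The first claim now follows from Theorem~\ref{thm:net}.

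For the second claim, we start the reduction from the acyclic digraphs of Gajjar and Radhakrishnan~\cite{GR}. On $n$ vertices and with coefficients of $O(\log^3n)$ bits, these have $n^{\Omega(\log n)}$ paths that are each the unique shortest path for some value of a single parameter.
\end{proof}

\section{Unconditional bounds}\label{sec:uncond}

Lemma~\ref{lem:formula} also shows that $\sigma$ governs two quantities that do not involve running time. In this section, $\cC$ is the class of unit flow LPs on digraphs in $\cG$.

The first quantity concerns convexification. Let $\xc(L)$ be the largest extension complexity of $\conv\bigcup_x\Opt(x)$ over the members of length at most $L$. The extension complexity of a polytope is the smallest number of inequalities in an extended formulation of it.

The second quantity concerns the estimation of $x$ from partial observations. An \emph{observation} is a feasible member of $\cC$ together with one of its arcs. A parameter $x$ labels it with $1$ if no optimal flow uses this arc, and with $0$ otherwise. Let $\vc(L)$ be the VC dimension of these labelings on the observations of length at most $L$.

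\begin{theorem}[Extended formulations and VC dimension]\label{thm:uncond}
For unit flow LPs on digraphs in $\cG$, there is a constant $a$ such that, whenever $\sigma(L)\ge8$,
\begin{align*}
 \xc(L^a)&\ge(3/2)^{s(L)}, & \xc(L)&\le\bigl(L\,\sigma(L^a)\bigr)^a,\\
 \vc(L^a)&\ge s(L), & \vc(L)&\le a\log_2\bigl(L\,\sigma(L^a)\bigr).
\end{align*}
\end{theorem}

\begin{proof}
We begin with the upper bounds. The set $\Opt(x)$ depends only on the signs of the short affine functions $(Cx+c)^\top(v-v')$, where $v$ and $v'$ are vertices. A single short box therefore realizes every combination of optimal faces of the members of length at most $L$. By Lemma~\ref{lem:enum}, the optimal face of each member is constant on the cells of an arrangement of at most $\Lambda=(L\,\sigma(L^{O(1)}))^{O(1)}$ hyperplanes within this box. The bound on $\xc$ follows from Balas' formulation for a union of polytopes~\cite{Balas}. The bound on $\vc$ follows by the usual cell count, as in~\cite{Balcan}: shattering $q$ observations requires $2^q=O((q\Lambda)^k)$.

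For the lower bounds, choose $\Pi$ and $H$ as before, with $s=s(L)$. Apply Lemma~\ref{lem:formula} to each coordinate $H_j$. At $x_U$, the $j$-th output equals $H_j(\chi_U)$ in every optimal solution. Since $H$ maps the vectors $\chi_U$ onto $\{0,1\}^s$, the $s$ resulting observations are shattered.

Next, form the direct sum of the LPs for the formulas $H_i\wedge H_j$ and $\neg H_i\vee\neg H_j$, where $i,j\in[s]$. Call their outputs $w_{ij}$ and $w'_{ij}$. By Lemma~\ref{lem:formula}(i), at most one of the two is positive in any optimal solution. Hence the equations $w_{ij}+w'_{ij}=1$ define a face of $\conv\bigcup_x\Opt(x)$. Every optimal solution on this face satisfies $(w_{ij})=\zeta\zeta^\top$ with $\zeta=H(v)$, where $v$ is an optimal vertex of $\Pi$ at the same parameter. By Lemma~\ref{lem:formula}(ii), every $\zeta\in\{0,1\}^s$ occurs. The face thus projects onto the correlation polytope, whose extension complexity is at least $(3/2)^s$~\cite{KW}.
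\end{proof}

\section{Conclusion}\label{sec:concl}

For a fixed number of parameters, a closed class of bounded LPs has a tractable optimistic inverse problem exactly if it has polynomially many critical regions, assuming Hypothesis~H. It is therefore unnecessary to design a new reduction for each forward problem. Any lower bound on the number of regions, attained with short data, is already a conditional lower bound on the running time. Table~\ref{tab:overview} lists the settings covered.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Forward problems & Target set & Scenario & Reference\\ \midrule
Any closed class & polyhedron & optimistic & Th.~\ref{thm:lower}\\
Any strongly closed class & $\{y_i=0\}$ & both & Th.~\ref{thm:one}\\
Unit flows, also planar & one arc & both & Th.~\ref{thm:net}\\
Assignments & one edge & both & Th.~\ref{thm:net}\\
\bottomrule
\end{tabular}
\caption{Settings in which, for fixed $k$ and under Hypothesis~H, the upper bound of Theorem~\ref{thm:upper} is matched by~\eqref{eq:lower}.}
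\label{tab:overview}
\end{table}

Two questions are left open. We have no pessimistic lower bound for general closed classes, so the pessimistic scenario might be strictly easier for some class that does not allow gluing. Moreover, we have not determined the growth of $\sigma_{\mathrm B}$. By Corollary~\ref{cor:birkhoff}, this geometric question can now be approached algorithmically: a quasi-polynomial algorithm for one-parameter partial inverse assignment would bound these shadows quasi-polynomially or refute Hypothesis~H.

\end{document}
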